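# CONSISTENT ESTIMATION FOR EVERY NON-BERNOULLI FINITE-RANGE GIBBS FIELD WITH TWO OR THREE COLORS UNDER SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

Barsky and Gandolfi (1995) estimated the interaction and the noise level of a noisy binary Markov field, assuming a polynomial equation whose smallest real root is simple and equals the noise level. We remove this assumption. For every non-Bernoulli, translation invariant, finite-range interaction on $\mathbb Z^d$ with two or three colors and no hard constraints, observed through independent symmetric noise, an explicit estimator is strongly consistent under every Gibbs measure. Its error in a box $\Lambda$ is of order at most $|\Lambda|^{-1/(4R-2)}$, locally uniformly, where $R$ is the range of the model. This exponent cannot be improved for $R=1,2$. We also settle the smallest root conjecture of Barsky and Gandolfi when patterns may be read on a doubled neighborhood. For these fields the noise level can always be made the smallest root, but it cannot always be made a simple one. With four or more colors, identifiability can fail.

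**1. Introduction.** Suppose that an image on $\mathbb Z^d$ is drawn from a Markov random field with unknown interaction $\theta_0$, and that each pixel is then altered independently with unknown probability $\varepsilon_0$. We wish to recover both parameters from a large box of one noisy image. This is impossible for a Bernoulli (i.i.d.) field, which the noise turns into another Bernoulli field. The question is whether any other obstruction exists.

Barsky and Gandolfi (1995) invert the noise at a trial level $\varepsilon$ and insert the resulting pattern frequencies into a polynomial that vanishes on noiseless fields. Their consistency theorem concerns stationary binary fields and is conditional: $\varepsilon_0$ must be a simple root of the equation, and its smallest real root. They verify this for one-step Markov chains, announce it for isotropic ferromagnetic Ising models in the plane, and conjecture that a suitable polynomial always exists.

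Frigessi and Piccioni (1990) treat the planar Ising model in zero field through its exact solution. Comets and Gidas (1992) prove consistency of maximum likelihood for degraded Gibbs fields regardless of phase transition, but this determines the parameter only when it is identifiable. Later identifiability results cover generic hidden Markov chains [Allman, Matias and Rhodes (2009)], additive noise in Euclidean space [Gassiat, Le Corff and Lehéricy (2022)] and trees with unknown symmetric noise [Katiyar, Basu, Shah and Caramanis (2021)]. Goel, Kane and Klivans (2019) learn Ising models on general graphs when the flip probabilities are known. We know of no earlier result covering all finite-range interactions, including degenerate many-body ones.

We prove the following for finite-range fields without hard constraints and for symmetric noise.

1. With two or three colors, Bernoulli fields are the only obstruction. The estimator minimizes an explicit polynomial in one variable and then maximizes a pseudo-likelihood. No genericity, rank, mixing or ergodicity assumption is made.
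2. With two or three colors, one polynomial on the doubled neighborhood has $\varepsilon_0$ as its smallest real root for every stationary non-Bernoulli field. The root is simple if the true range exceeds half of the assumed range.
3. At exactly half of the range, it can happen that no polynomial on any window has a simple root. Thus the conjecture is false in full generality. For binary two-step chains the minimax rate near a symmetric one-step chain is $|\Lambda|^{-1/6}$.
4. With four or more colors there are non-Bernoulli Markov chains whose noise level is not identifiable.

The main step is to show that noise always destroys the finite-range Markov property. This is familiar for the symmetric binary chain [see Verbitskiy (2015)]. Our argument imitates the proof that leading terms cannot cancel in a product of polynomials. If a field and its noisy version were both Markov, we could take the leftmost neighbor of the origin for the first and the rightmost neighbor for the second. After suitable conditioning, these two pixels would be separated both by the hidden color at the origin and by the observed color there. This turns out to require four colors.

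Section 2 states the theorems, Section 3 proves them and Section 4 contains the counterexamples and lower bounds.

**2. Definitions and the main results.** The set of colors is $S=\{1,\dots,q\}$.

*The hidden field.* Fix a locally finite, translation invariant family $\mathscr C$ of finite cliques. Let $\bar N$ be the union of the cliques containing $0$. The set $N=\bar N\setminus\{0\}$ is finite and symmetric, and we assume it is nonempty. Real-valued translation invariant interactions on $\mathscr C$ are parametrized linearly by $\theta\in\mathbb R^s$, with local characteristics
$$\pi_\theta(\sigma\mid\xi)\propto\exp(-\theta\cdot U(\sigma,\xi)),\qquad \sigma\in S,\ \xi\in S^N .$$
As in Lemma 1 of Barsky and Gandolfi (1995), we factor out equivalent interactions, so that
$$\theta\cdot[U(\sigma,\xi)-U(\sigma',\xi)]=0\ \text{ for all }\sigma,\sigma',\xi\quad\text{only if }\theta=0. \tag{2.1}$$
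Let $\mathscr G_\theta$ be the set of all Gibbs measures for $\theta$, translation invariant or not.

For a function $f$ of a configuration, $\operatorname{osc}_jf$ is the largest change in $f$ caused by altering pixel $j$ alone. For a kernel $\pi$, put $\operatorname{osc}_j\pi=\max_\sigma\operatorname{osc}_j\pi(\sigma\mid\cdot)$. The *true neighborhood* is $N(\theta)=\{j:\operatorname{osc}_j\pi_\theta>0\}$. A pixel $j$ belongs to it exactly when some mixed difference of the energy at $0$ and $j$ is nonzero, so $N(\theta)$ is symmetric by translation invariance. We call $\theta$ *Bernoulli* if $N(\theta)$ is empty.

Let $\|\cdot\|_N$ be the norm on the span of $N$ whose unit ball is the convex hull of $N$. Define the *relative range* and the *range* by
$$\rho(\theta)=\max_{j\in N(\theta)}\|j\|_N,\qquad R=\max_{j\in N}|j|_\infty ,$$
with $\rho(\theta)=0$ in the Bernoulli case. Otherwise $1/R\le\rho(\theta)\le1$.

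*The noise.* The observed image $Y$ is obtained from the hidden image $X$ by replacing each color, independently with probability $\varepsilon\in[0,1-1/q)$, by a uniformly chosen different color. Put $t=t(\varepsilon)=1-q\varepsilon/(q-1)$ and $t_0=t(\varepsilon_0)$. The transition matrix at one pixel is
$$J_t=tI+(1-t)\Pi ,$$
where every entry of $\Pi$ is $1/q$. We write $K_t$ for its tensor power over the pixels under consideration. These symmetric matrices are defined for all real $t$, commute with taking marginals and satisfy $K_tK_{t'}=K_{tt'}$.

*Markov vectors.* Patterns will be read in the window $W=\bar N+\bar N$. For a vector $M$ indexed by $w\in S^W$, let $M(w_A)$ denote its marginal on $A\subset W$. A probability vector $M$ is *stationary* if its marginals on the sets $i+\bar N$, $i\in\bar N$, are translates of one another. It is *Markov with kernel* $\pi$ if
$$M(w)=\pi(w_i\mid w_{i+N})\,M(w_{W\setminus i})\qquad\text{for all }i\in\bar N,\ w\in S^W. \tag{2.2}$$
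Let $F(M)$ be the list of all the numbers
$$M(w)M(w'_{W\setminus i'})-M(w')M(w_{W\setminus i}),$$
where $i,i'\in\bar N$ and the pattern $w_{i+\bar N}$ is a translate of $w'_{i'+\bar N}$. Put $H(M)=|F(M)|^2$, a homogeneous quartic. A probability vector is Markov if and only if $H(M)=0$.

*The estimator.* For a box $\Lambda$, let $\Lambda^\circ=\{u:u+W\subset\Lambda\}$. Let $M_\Lambda$ be the empirical distribution of the patterns $Y_{u+W}$, $u\in\Lambda^\circ$. Following Gemelos, Sigurjónsson and Weissman (2005), call $t\in(0,1]$ *feasible* if $M_\Lambda K_{1/t}$ has no negative entry. The feasible values form an interval containing $1$, which is compact unless $M_\Lambda$ is uniform.

Let $\hat t=t(\hat\varepsilon)$ be the largest minimizer, among feasible $t$, of
$$H(M_\Lambda K_{1/t}).$$
This is a polynomial of degree at most $4|W|$ in $1/t$. Put $\hat M=M_\Lambda K_{1/\hat t}$. The second stage is that of Barsky and Gandolfi, based on the pseudo-likelihood of Besag (1977). Writing $M(\sigma,\xi)$ for the marginal on $\bar N$, define
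$$\operatorname{PL}_M(\theta)=\sum_{\sigma,\xi}M(\sigma,\xi)\log\pi_\theta(\sigma\mid\xi).$$
Let $\hat\theta$ maximize $\operatorname{PL}_{\hat M}$ over $\mathbb R^s$, with $\hat\theta=0$ if there is no unique maximizer.

CONSISTENCY THEOREM. *Let $q\in\{2,3\}$, and let $d$ and $\mathscr C$ be arbitrary.*

(i) *If $\theta_0$ is not Bernoulli, $\mu\in\mathscr G_{\theta_0}$ and $\varepsilon_0\in[0,1-1/q)$, then $(\hat\theta,\hat\varepsilon)\to(\theta_0,\varepsilon_0)$ almost surely along any increasing sequence of boxes exhausting $\mathbb Z^d$.*

(ii) *Let $0<r\le1$ and $\kappa=2/r-1$. Let $\mathscr K$ be a compact subset of $\{\theta:\rho(\theta)\ge r\}\times[0,1-1/q)$. There are $c,C,L_0>0$ such that*
$$P\big(|\hat\varepsilon-\varepsilon_0|+|\hat\theta-\theta_0|>u\big)\le C\exp(-c|\Lambda|u^{2\kappa})$$
*for all $(\theta_0,\varepsilon_0)\in\mathscr K$, $\mu\in\mathscr G_{\theta_0}$, $u\in(0,1]$ and boxes $\Lambda$ with all sides at least $L_0$.*

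The choice $r=1/R$ covers all non-Bernoulli interactions and gives the rate $|\Lambda|^{-1/(4R-2)}$. The choice $r=1$ gives $|\Lambda|^{-1/2}$.

ROOT THEOREM. *Let $q\in\{2,3\}$. There is a homogeneous polynomial $Q$, depending only on $q$ and $N$, with the following properties. Let $M_\theta$ be the marginal on $W$ of any translation invariant $\mu\in\mathscr G_\theta$, and let $\varepsilon_0\in[0,1-1/q)$. Then $Q(M_\theta)=0$. If $\theta$ is not Bernoulli, $\varepsilon_0$ is the smallest real root of*
$$Q\big(M_\theta K_{t(\varepsilon_0)}K_{t(\varepsilon)}^{-1}\big)=0 .$$
*If $\rho(\theta)>1/2$, this root is simple.*

Adding the translates of $\bar N$ to $\mathscr C$, with zero interaction, makes $W$ the complete neighborhood. After this enlargement, the hypothesis of the Barsky–Gandolfi theorem holds on all of $\{\theta:\rho(\theta)>1/2\}$, with $\rho$ computed from the original $N$. When $R=1$, this set consists of all non-Bernoulli interactions.

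**3. Consistency.** We need three lemmas. The first shows that noise destroys the Markov property, the second measures by how much, and the third controls the sampling error.

LEMMA 1. *Let $q\le3$ and $0<t<1$. Let $M$ be a stationary Markov vector, possibly with zero entries. If $MK_t$ is Markov, then the color at $0$ is independent of the other colors, both under $MK_t$ and under $M$.*

PROOF. Let $X$ have law $M$ and let $Y$ be its noisy version. The law $MK_t$ of $Y$ is strictly positive. It suffices to show that its kernel $\pi'$ depends on no pixel, since $K_{1/t}$ preserves the resulting factorization.

Suppose otherwise. Order $\mathbb Z^d$ lexicographically, reversing the order if necessary, so that the least pixel on which $\pi'$ depends is negative. Call it $-b$, and put $B=\{i\in b+N:i>0\}$. The law of $Y_b$ given $Y_{W\setminus b}$ depends only on $(Y_0,Y_B)$. For some $\sigma'$ and $\xi'$, the function
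$$g(y)=P(Y_b=\sigma'\mid Y_0=y,\ Y_B=\xi')$$
is not constant.

Let $W_-=\{i\in W:i<0\}$. For each $y$, the variable
$$(\mathbf 1\{Y_b=\sigma'\}-g(y))\,\mathbf 1\{Y_0=y,\ Y_B=\xi'\}$$
is orthogonal to every $\varphi(Y_{W_-})$. Integrating out the noise on $W_-$ shows that it is orthogonal to every $(K_t\varphi)(X_{W_-})$. Since $K_t$ is invertible,
$$P(Y_b=\sigma'\mid X_{W_-},\ Y_0,\ Y_B=\xi')=g(Y_0). \tag{3.1}$$

Now let $\pi$ be a kernel of $M$, restricted to the patterns on $N$ of positive probability. By stationarity, the same patterns occur around every pixel of $\bar N$. Let $j$ be the least nonnegative element of $\bar N$ such that this restriction is determined by the coordinates $\le j$. Put $a=-j$ and $A=\{i\in a+N:i<0\}$. We condition on an event
$$E=\{X_A=\xi,\ Y_B=\xi'\},\qquad\text{where }P(X_A=\xi)>0 .$$

If $j=0$, the law of $X_0$ given $X_{W\setminus0}$ depends only on $X_A$. Then $Y_0$ and $Y_b$ are independent given $E$. This contradicts (3.1), because every value of $Y_0$ remains possible.

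Hence $j>0$, and the law of $X_a$ given $X_{W\setminus a}$ depends only on $(X_A,X_0)$. By minimality of $j$, we can choose $\xi$ and $\sigma$ so that
$$f(x)=P(X_a=\sigma\mid X_A=\xi,\ X_0=x)$$
takes different values at two colors compatible with $\xi$. Both colors remain possible given $E$, since the noise has full support. Define $f$ arbitrarily at incompatible colors.

Work conditionally on $E$. Let $Z_1$ and $Z_2$ be the centered indicators of $\{X_a=\sigma\}$ and $\{Y_b=\sigma'\}$, and subtract the same two constants from $f$ and $g$. Then
$$\mathbb E[Z_1\mid X_0,Z_2]=f(X_0),\qquad \mathbb E[Z_2\mid Y_0,Z_1]=g(Y_0).$$
Let $v$ be the law of $X_0$, so that $v'=tv+(1-t)/q$ is the law of $Y_0$. For $Z\in\{Z_1,Z_2,Z_1Z_2\}$, independence of the noise at $0$ gives
$$\mathbb E[Z;Y_0=x]=t\,\mathbb E[Z;X_0=x]+(1-t)\mathbb E[Z]/q. \tag{3.2}$$
Using (3.2) for $Z_1$ and $Z_2$, we find
$$\begin{aligned}\mathbb E[Z_1Z_2;Y_0=x]&=g(x)\,\mathbb E[Z_1;Y_0=x]=t\,v(x)f(x)g(x),\\ t\,\mathbb E[Z_1Z_2;X_0=x]&=t f(x)\,\mathbb E[Z_2;X_0=x]=v'(x)f(x)g(x).\end{aligned}$$
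Now (3.2) for $Z_1Z_2$ says that $f(x)g(x)=-\mathbb E[Z_1Z_2]$ for every $x$. Summing the first line over $x$ gives $\mathbb E[Z_1Z_2]=-t\,\mathbb E[Z_1Z_2]$. Therefore $fg\equiv0$.

Both $f(X_0)$ and $g(Y_0)$ are centered and nondegenerate, so each of $f$ and $g$ is nonzero at two colors at least. This forces $q\ge4$. □

The last computation is related to the quadratic equation that Katiyar, Basu, Shah and Caramanis (2021) derive for a path with three vertices. Unlike theirs, it requires no joint distribution matrix to be invertible.

LEMMA 2. *Let $q\le3$, $\gamma>0$ and $0<r\le1$. There are $c,\delta_0>0$, depending only on $q,N,\gamma,r$, with the following property. Let $M$ be a Markov vector with kernel $\pi$ and all entries at least $\gamma$. Suppose that some $j_0\in N$ satisfies $\|j_0\|_N\ge r$, $\operatorname{osc}_{j_0}\pi\ge\gamma$ and $\operatorname{osc}_{-j_0}\pi\ge\gamma$. Let $\alpha_*$ be the least nonzero value of $\operatorname{osc}_j\pi$. Then, for $0<\delta=|1-t|\le\delta_0$,*
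$$|F(MK_t)|\ge c\,\delta^{1/r}\max\{\delta^{1/r-1},\alpha_*\}.$$

PROOF. We use a small number $\lambda\in(0,1)$, fixed at the end. Constants do not depend on $\lambda$ unless so marked.

Put $M'=MK_t$ and $\eta=|F(M')|$. For small $\delta_0$, $M'$ is a probability vector with entries at least $\gamma/2$. Let $\pi'$ be the conditional law of $w_0$ given $w_N$ under $M'$, so that $\pi'=\pi+O(\delta)$. Two ratios $M'(w)/M'(w_{W\setminus i})$ with the same pattern on $i+\bar N$ differ by $O(\eta)$, and $\pi'$ is an average of such ratios. Thus $M'$ satisfies (2.2) with kernel $\pi'$ up to an error $O(\eta)$.

Put $\alpha_i=\operatorname{osc}_i\pi$ and $\beta_i=\operatorname{osc}_{-i}\pi'$, both zero for $i\notin N$. These numbers are at most $1$, and $\alpha_{j_0},\beta_{j_0}\ge\gamma/2$.

*Step 1: leading terms.* By the Hahn–Banach theorem there is a linear form $\ell$ with $\ell(j_0)=1$ and $\ell\le1/r$ on $N$. Fix a linear form $\psi$ that is injective on $N$, with its sign chosen so that $\psi(j_0)\ge0$. For $u\ge0$ put
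$$L=\log(1/\delta)\,\ell+u\psi .$$
Consider two distinct indices whose weights $\alpha_ie^{L(i)}$ are nonzero. The values of $u$ for which the ratio of these weights lies in $[\lambda,1/\lambda]$ form an interval of length $O(\log(1/\lambda))$. The same holds for the weights $\beta_ie^{L(i)}$. Choose $u\le C_\lambda$ outside all these intervals. There are then $j,k\in N$ such that, with $\alpha=\alpha_j$ and $\beta=\beta_k$,
$$\alpha_ie^{L(i)}\le\lambda\alpha e^{L(j)}\quad(i\ne j),\qquad \beta_ie^{L(i)}\le\lambda\beta e^{L(k)}\quad(i\ne k). \tag{3.3}$$
Comparison with $j_0$ gives
$$\alpha e^{L(j)}\ge\gamma/(2\delta),\qquad\beta e^{L(k)}\ge\gamma/(2\delta). \tag{3.4}$$
In particular $L(j),L(k)>0$. Since $e^L\le C_\lambda\delta^{-1/r}$ on $N$, we also have $\alpha,\beta\ge c_\lambda\delta^{1/r-1}$. Clearly $\alpha\ge\alpha_*$. It therefore suffices to prove
$$\eta\ge c\,\delta\alpha\beta. \tag{3.5}$$

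*Step 2: a commutator.* Put $a=-j$ and $b=k$. The pixels $a,0,b$ are distinct. Choose colors $\sigma,\sigma'$ such that
$$f(w)=\pi(\sigma\mid w_{a+N}),\qquad g(w)=\pi'(\sigma'\mid w_{b+N})$$
have $\operatorname{osc}_0f=\alpha$ and $\operatorname{osc}_0g=\beta$. By (3.3),
$$\operatorname{osc}_if\le\lambda\alpha e^{-L(i)},\qquad\operatorname{osc}_ig\le\lambda\beta e^{L(i)}\qquad(i\ne0). \tag{3.6}$$
By (3.4), both $\operatorname{osc}_bf$ and $\operatorname{osc}_ag$ are $O(\lambda\delta\alpha\beta)$. Freeze $w_b$ in $f$ and $w_a$ in $g$, at colors that preserve the oscillations at $0$. Now $f$ and $g$ are functions on $S^V$, where $V=W\setminus\{a,b\}$, and (3.6) still holds. We also regard them as multiplication operators on $\mathbb R^{S^V}$ with the supremum norm.

For $\varphi,\chi:S\to\mathbb R$, define
$$m_{\varphi,\chi}(x)=\sum_{w:\,w_V=x}\varphi(w_a)\chi(w_b)M(w),\qquad m=m_{1,1}.$$
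The corresponding vector for $M'$ is $K_tm_{J_t\varphi,J_t\chi}$. Let $e,e'$ be the indicators of $\sigma,\sigma'$. Put $\bar g=K_t^{-1}gK_t$, and let $\approx$ denote equality up to $O(\eta+\lambda\delta\alpha\beta)$. Apply (2.2) to $M$ at $a$, and its approximate form to $M'$ at $b$. Since $J_t1=1$ and $J_t^{-1}$ is bounded, we get, for $\varphi,\chi$ of bounded norm,
$$m_{e,\chi}\approx f\,m_{1,\chi},\qquad m_{\varphi,J_te'}\approx\bar g\,m_{\varphi,1}.$$
Hence $f\bar gm\approx m_{e,J_te'}\approx\bar gfm$, that is,
$$[f,\bar g]\,m\approx0. \tag{3.7}$$

*Step 3: only the origin contributes.* Let $J^{(i)}$ and $\Pi^{(i)}$ denote $J_t$ and $\Pi$ acting at pixel $i$. For an operator $T$, put $\mathcal E_i(T)=(J^{(i)})^{-1}TJ^{(i)}-T$. The maps $\mathcal E_i$ commute and have norm at most $C\delta$. With $\mathcal E_A=\prod_{i\in A}\mathcal E_i$,
$$\bar g=\sum_{A\subset V}\mathcal E_A(g).$$
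The map $\mathcal E_i$ annihilates functions that do not depend on $x_i$. Hence $\|\mathcal E_A(g)\|\le(C\delta)^{|A|}\operatorname{osc}_ig$ for each $i\in A$. Moreover, $\mathcal E_A(g)$ commutes with functions that do not depend on $x_A$, and $f$ is within $\sum_{i\in A}\operatorname{osc}_if$ of such a function. Thus
$$\|[f,\mathcal E_A(g)]\|\le2(C\delta)^{|A|}\sum_{i\in A}\operatorname{osc}_if\,\operatorname{osc}_ig .$$
By (3.6), the terms with $A\ne\{0\}$ add up to $O(\delta(\lambda^2+\delta)\alpha\beta)$.

The remaining term is $\mathcal E_0(g)=(1-t)(J^{(0)})^{-1}[g,\Pi^{(0)}]$. It differs from $(1-t)[g,\Pi^{(0)}]$ by an operator of norm $O(\delta^2\beta)$ that commutes with functions not depending on $x_0$. So (3.7) gives
$$\big\|[f,[g,\Pi^{(0)}]]\,m\big\|\le C\big(\eta/\delta+(\lambda+\delta)\alpha\beta\big). \tag{3.8}$$

*Step 4: three colors.* Take configurations on $V\setminus\{0\}$ at which $\operatorname{osc}_0f$ and $\operatorname{osc}_0g$ are attained. Splice them, using the first where $L<0$ and the second where $L\ge0$. Fix the spliced configuration and view $f,g,m$ as functions of the color at $0$. If $\lambda\le1/(4|W|)$, then (3.6) shows that $f$ and $g$ have oscillations at least $\alpha/2$ and $\beta/2$.

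Let $|m|=\sum_xm(x)\in[\gamma,1]$ and $v=m/|m|$, so that $v\ge\gamma$. Let $\tilde f,\tilde g$ be $f,g$ centered under $v$. At color $x$, the vector in (3.8) equals
$$\frac1q\sum_{x'}(f(x)-f(x'))(g(x)-g(x'))\,m(x')=\frac{|m|}q\,h(x),\qquad h=\tilde f\tilde g+v(\tilde f\tilde g).$$
Since $\tilde f\tilde g=h-v(h)/2$, we have $\max|\tilde f\tilde g|\le\frac32\max|h|$.

At a maximum point and at a minimum point of $f$ we have $|\tilde f|\ge\gamma\alpha/2$. Likewise $|\tilde g|\ge\gamma\beta/2$ at two colors. As $q\le3$, these two pairs of colors meet. Therefore
$$\alpha\beta\le C\big(\eta/\delta+(\lambda+\delta)\alpha\beta\big).$$
Taking $\lambda$ and $\delta_0$ small proves (3.5). □

The next lemma uses the coding sets of Besag (1974).

LEMMA 3. *Let $\mathscr K\subset\mathbb R^s\times[0,1-1/q)$ be compact. There are $\gamma,c,C>0$ such that, for $(\theta_0,\varepsilon_0)\in\mathscr K$, $\mu\in\mathscr G_{\theta_0}$ and $\Lambda^\circ\neq\emptyset$, some random Markov vector $M^*$ with kernel $\pi_{\theta_0}$ and entries at least $\gamma$ satisfies*
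$$P\big(|M_\Lambda K_{1/t_0}-M^*|>\eta\big)\le C\exp(-c|\Lambda^\circ|\eta^2)\qquad\text{for all }\eta>0 .$$

PROOF. Let $\Gamma_u$ be the conditional law of $X_{u+W}$ given $X$ outside $u+W$. This finite volume Gibbs distribution satisfies (2.2) with kernel $\pi_{\theta_0}$, and its entries are uniformly positive. Both properties pass to $M^*=|\Lambda^\circ|^{-1}\sum_{u\in\Lambda^\circ}\Gamma_u$.

The vector $M_\Lambda K_{1/t_0}$ is the average of the bounded vectors $Z_u=K_{1/t_0}(Y_{u+W},\cdot)$, and $\mathbb E[Z_u(w)\mid X]=\mathbf 1\{X_{u+W}=w\}$. Split $\Lambda^\circ$ into a bounded number of classes, within each of which the windows are disjoint and no clique meets two of them. Given $X$ outside the windows of one class, the vectors $Z_u-\Gamma_u$ of that class are independent and centered. Apply Hoeffding's inequality to each coordinate and each class. □

PROOF OF THE CONSISTENCY THEOREM. Let $\eta=|M_\Lambda K_{1/t_0}-M^*|$. We show that
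$$|\hat t-t_0|+|\hat\theta-\theta_0|\le C\eta^{1/\kappa} \tag{3.9}$$
whenever $\eta$ is small and the sides of $\Lambda$ are long, uniformly on $\mathscr K$. Lemma 3 then gives (ii), and the Borel–Cantelli lemma gives (i).

If $\eta<\gamma$, then $t_0$ is feasible. Since $F(M^*)=0$, it follows that
$$|F(\hat M)|\le|F(M_\Lambda K_{1/t_0})|\le C\eta. \tag{3.10}$$

We first claim that $\hat t-t_0\to0$ uniformly as $\eta\to0$ and the shortest side of $\Lambda$ tends to infinity. Otherwise, pass to a subsequence along which the true parameters converge, with limits again called $\theta_0$ and $t_0$, and along which
$$M^*\to M,\qquad\hat M\to M_1,\qquad\hat t\to t_1\ne t_0 .$$
The vector $M$ is strictly positive and Markov, with the nonconstant kernel $\pi_{\theta_0}$. By feasibility and (3.10), $M_1$ is a Markov probability vector. Moreover,
$$MK_{t_0}=\lim M_\Lambda=M_1K_{t_1},$$
and this limit is stationary because the sides diverge. If $t_1=0$, then $M$ is uniform, which is false. So $t_1>0$, and both $M$ and $M_1$ are stationary. One of them is the image of the other under some $K_t$ with $0<t<1$. By Lemma 1, $\pi_{\theta_0}$ is constant, a contradiction.

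By compactness and the symmetry of $N(\theta_0)$, the vectors $M^*$ satisfy the hypotheses of Lemma 2 with a common $\gamma$. The vector $M^*K_{t_0/\hat t}$ is within $C\eta$ of $\hat M$. The claim, Lemma 2 and (3.10) now give
$$c\,|1-t_0/\hat t|^\kappa\le|F(M^*K_{t_0/\hat t})|\le C\eta .$$
Hence $|\hat t-t_0|$ and $|\hat M-M^*|$ are $O(\eta^{1/\kappa})$.

Finally, let $M$ be any vector close to $M^*$. The Hessian of $\operatorname{PL}_M$ is
$$-\sum_\xi M(\xi)\operatorname{Cov}_{\pi_\theta(\cdot\mid\xi)}U(\cdot,\xi).$$
By (2.1) it is negative definite, uniformly for bounded $\theta$. The gradient at $\theta_0$ is linear in $M$ and vanishes at $M=M^*$. Thus $\operatorname{PL}_M$ has a unique maximizer, and
$$|\operatorname{argmax}\operatorname{PL}_M-\theta_0|\le C|M-M^*|. \tag{3.11}$$
Taking $M=\hat M$ completes (3.9). □

PROOF OF THE ROOT THEOREM. Let $\mathscr M$ be the compact semialgebraic set of stationary Markov vectors. Put
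$$h(M,t)=H(MK_t),\qquad D(M)=\partial_th(M,1).$$
Then $D$ is a homogeneous quartic and $D(MK_t)=t\,\partial_th(M,t)$. For $M\in\mathscr M$, we have $h(M,1)=\partial_th(M,1)=0$.

For $j\in N$, let $B_j(M)$ be the sum of $[M(\sigma,\xi)M(\xi')-M(\sigma,\xi')M(\xi)]^2$ over all $\sigma$ and all $\xi,\xi'\in S^N$ that agree off $j$. Define the homogeneous polynomial
$$G(M)=\Big(\prod_wM(w)\Big)\sum_{j\in N:\ \|j\|_N>1/2}B_j(M)B_{-j}(M).$$
It is nonnegative on probability vectors. If $M\in\mathscr M$ and $G(M)>0$, Lemma 2 applies with some $r>1/2$ and gives $|F(MK_t)|\ge c\alpha_*|1-t|^{1/r}$ near $t=1$. Since $1/r<2$, the polynomial map $t\mapsto F(MK_t)$ has a nonzero derivative at $1$. Therefore
$$\partial_t^2h(M,1)>0\qquad\text{if }M\in\mathscr M\text{ and }G(M)>0. \tag{3.12}$$

Let $\mathscr Z$ be the closure of $\{(M,t)\in\mathscr M\times(0,1):\partial_th(M,t)>0\}$. We claim that on $\mathscr Z$ the equality $h(M,t)=0$ implies $G(MK_t)=0$. For $t=0$ the vector $MK_t$ is uniform, so every $B_j$ vanishes. For $0<t<1$, Lemma 1 gives the same conclusion. For $t=1$, suppose that $G(M)>0$. By (3.12) and continuity, $\partial_th(M',t')<0$ for all $(M',t')\in\mathscr M\times(0,1)$ near $(M,1)$. Hence $(M,1)\notin\mathscr Z$, and the claim holds.

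We use the Łojasiewicz inequality [Bochnak, Coste and Roy (1998), Corollary 2.6.7]. It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^p\le C|f_1|$ for some constant $C$ and integer $p\ge1$. Since $D$ is bounded on probability vectors, we obtain $p$ and $C_1$ such that
$$G(MK_t)^p\,|D(MK_t)|\le C_1H(MK_t)\qquad\text{on }\mathscr Z .$$
Define
$$Q(M)=(C_1+1)\Big(\sum_wM(w)\Big)^{p\deg G}H(M)-G(M)^pD(M).$$
This polynomial is homogeneous and vanishes on $\mathscr M$. For $M\in\mathscr M$ and $0<t<1$, either $D(MK_t)\le0$ or $(M,t)\in\mathscr Z$. In both cases $Q(MK_t)\ge H(MK_t)$.

If $\theta$ is not Bernoulli, Lemma 1 shows that $H(M_\theta K_t)>0$ for $0<t<1$. Every $\varepsilon<\varepsilon_0$ corresponds to such a value $t=t(\varepsilon_0)/t(\varepsilon)$, so $\varepsilon_0$ is the smallest root. If $\rho(\theta)>1/2$, then $G(M_\theta)>0$. The derivative of $Q(M_\theta K_t)$ at $t=1$ is then $-G(M_\theta)^p\,\partial_t^2h(M_\theta,1)$, which is nonzero by (3.12). □

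A second pass recovers the usual rate at each fixed parameter. Let
$$\hat N=\{j\in N:\operatorname{osc}_j\pi_{\hat\theta}+\operatorname{osc}_{-j}\pi_{\hat\theta}>1/\log|\Lambda|\}.$$
Define $\tilde t=t(\tilde\varepsilon)$ like $\hat t$, with $\hat N$ in place of $N$ unless $\hat N$ is empty. Let $\tilde\theta$ maximize the pseudo-likelihood of $M_\Lambda K_{1/\tilde t}$ on the original window.

COROLLARY. *Under the assumptions of part* (i) *of the consistency theorem,*
$$|\tilde\varepsilon-\varepsilon_0|+|\tilde\theta-\theta_0|=O_P(|\Lambda|^{-1/2}).$$

PROOF. By part (ii), $\hat N=N(\theta_0)$ with probability tending to $1$. The proof of the bound on $\hat t$ works for any finite symmetric set $N\supset N(\theta_0)$, and the choice $N=N(\theta_0)$ allows $r=1$. So $\tilde t-t_0=O_P(|\Lambda|^{-1/2})$. Now apply Lemma 3 and (3.11). □

**4. Examples in one dimension.** We now show that the restrictions in the theorems are needed. The examples are Markov chains. They extend to $\mathbb Z^d$ by placing independent copies on the lines parallel to the first axis.

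*Four colors.* The end of the proof of Lemma 1 suggests using two centered functions with disjoint supports.

PROPOSITION 1. *For every $q\ge4$, the noise level is not identifiable among non-Bernoulli Markov chains with positive transition probabilities.*

PROOF. Let $\varphi=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ and $\chi=\mathbf 1_{\{3\}}-\mathbf 1_{\{4\}}$. For $0<\tau<1$, the matrix $(1+\tau\varphi(x)\chi(x'))/q$ is positive and doubly stochastic. The stationary chain gives a word $x_1\cdots x_n$ the probability
$$q^{-n}\prod_{i<n}\big(1+\tau\varphi(x_i)\chi(x_{i+1})\big).$$
Expand the product. Since $\varphi\chi=0$, only sets of disjoint bonds contribute. Since $J_t\varphi=t\varphi$ and $J_t\chi=t\chi$, the noise multiplies each bond by $t^2$. The observed law thus depends only on $\tau t^2$. □

*An overestimated range.* Let $q=2$, and let the cliques be the subsets of $R+1$ consecutive pixels along the first axis. Let $\theta_*$ describe a non-Bernoulli symmetric one-step chain, so that $\rho(\theta_*)=1/R$. Put $m=R$ for odd $R$ and $m=R+1$ for even $R$.

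PROPOSITION 2. (a) *Let $Q$ be a polynomial in the pattern probabilities on any finite window, with $Q(M_\theta)=0$ for all $\theta$ near $\theta_*$. Then $Q(M_{\theta_*}K_t)=O(|1-t|^R)$ as $t\to1$.*

(b) *Let $\varepsilon_*\in[0,1/2)$ and let $\mathscr U$ be a neighborhood of $(\theta_*,\varepsilon_*)$ in $\mathbb R^s\times[0,1/2)$. There is $c>0$ such that, for all large boxes and every estimator $\check\varepsilon$ based on $Y_\Lambda$,*
$$\sup_{(\theta_0,\varepsilon_0)\in\mathscr U}P\big(|\check\varepsilon-\varepsilon_0|\ge c|\Lambda|^{-1/(2m)}\big)\ge1/4 .$$

PROOF. We begin with a form of the stabilization of small-noise expansions studied by Zuk, Domany, Kanter and Aizenman (2005) and Han and Marcus (2006). Take an $l$-step chain with transition probabilities bounded below, and apply noise with $t=e^{-z}$, where $z>0$ is small. Then, for $n\ge lk$,
$$\big|P(y_0\mid y_{-n},\dots,y_{-1})-P(y_0\mid y_{-lk},\dots,y_{-1})\big|\le(Cz)^k. \tag{4.1}$$

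To see this, cut $[-lk,-1]$ into $k$ blocks of length $l$, and let $\omega$ be the hidden block preceding them. Both probabilities are mixtures over $\omega$ of $P(y_0\mid\omega,y_{-lk},\dots,y_{-1})$. Given these observations, the hidden blocks form an inhomogeneous Markov chain. From any state, the next block equals the observed block with probability at least $1-Cz$. Indeed, a mismatch costs a factor $O(z)$, while the prior transition probability and the likelihood of the later observations vary only by bounded factors. Two copies with different $\omega$ therefore fail to couple in $k$ steps with probability at most $(Cz)^k$. This proves (4.1).

For real $z$, let $\nu_z$ be the stationary family of signed word probabilities obtained by applying $K_{e^{-z}}$ to the chain $\theta_*$. For small $|z|$, it is positive on words of length $R+1$. Let $\mu_z$ be the stationary $R$-step chain with that marginal. This is a Gibbs measure whose parameter $\theta(z)$ tends to $\theta_*$ as $z\to0$.

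On words of any fixed length, $\Delta(z)=\mu_z-\nu_z$ is analytic near $0$. By (4.1) with $l=1$ and $k=R$, it is $O(z^R)$ as $z\downarrow0$. Hence, for some vector $v$ and both signs of $z$,
$$\Delta(z)=z^Rv+O(|z|^{R+1}).$$
Since $Q$ vanishes at $\mu_z$, part (a) follows.

For $z>0$ we have $\nu_{-z}K_{e^{-2z}}=\nu_z$, and therefore
$$\mu_{-z}K_{e^{-2z}}-\mu_z=\Delta(-z)K_{e^{-2z}}-\Delta(z)=O(z^m),$$
the leading terms cancelling when $R$ is even. Apply this to words of length $Rm+1$, and apply (4.1) with $l=R$ and $k=m$. The conditional probabilities of $\mu_{-z}K_{e^{-2z}}$ and $\mu_z$, given any finite past, then differ uniformly by $O(z^m)$. Those of $\mu_z$ are bounded below. By the chain rule, the relative entropy on $\Lambda$ is at most $C|\Lambda|z^{2m}$.

Further noise with $t_*=t(\varepsilon_*)$ cannot increase relative entropy. It produces the observed laws for $(\theta(-z),t_*e^{-2z})$ and $(\theta(z),t_*)$, whose noise levels differ by an amount of order $z$. Take $z=c'|\Lambda|^{-1/(2m)}$ with $c'$ small. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Under one of them, any estimator errs by at least half the difference of the noise levels with probability at least $1/4$. □

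For $R\ge2$, part (a) shows that the hypothesis of the Barsky–Gandolfi theorem cannot hold on any parameter set containing a neighborhood of $\theta_*$, whichever window is used. The consistency theorem of Section 2 still applies near $\theta_*$. The case $R=2$ shows that the condition $\rho(\theta)>1/2$ in the root theorem cannot be weakened to $\rho(\theta)\ge1/2$.

Part (b) matches the uniform upper bound for $R=1$ and $R=2$, where the rates are $|\Lambda|^{-1/2}$ and $|\Lambda|^{-1/6}$. It also shows that the corollary cannot hold locally uniformly when $R\ge2$. Heinrich and Kahn (2018) found the same contrast between uniform and pointwise rates for mixtures with too many components, and our second pass is modeled on their order selection.

Three points remain open. For $R\ge3$, the minimax exponent in this example lies between $1/(4R-2)$ and $1/(2m)$, and we have not determined it. The constants $p$ and $C_1$ in the root theorem are not explicit, although the estimator of Section 2 does not use them. Finally, we do not know whether the root theorem holds on the original window $\bar N$.
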